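# A Short Proof of a Corrected Feasibility Theorem for Prescribed Performance Control with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra and Jagtap gave feasibility conditions under which an approximation-free controller keeps the tracking error and the input of an unknown nonlinear system within prescribed bounds. This note proves their theorem, with the same controller, constants and conclusions, by integrating an inequality and applying Leibniz's rule. The printed statement omits four hypotheses on which its proof relies: a drift that vanishes at the origin, a bound on the highest derivative of the reference, a restriction on the initial error, and a lower bound on the filter gain. We include them, and show by counterexamples that none can be dropped. The initial error, which the original proof takes to be zero, may lie anywhere in an explicit open set. The argument also gives a less restrictive feasibility condition for systems of order three or more.

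## I. Introduction

A tracking controller often has to meet a prescribed performance constraint (PPC) on the error together with a prescribed input constraint (PIC). The two compete, since a tighter error bound calls for a larger input. One therefore needs a condition on the data which guarantees that both can be met.

Funnel control [2] and prescribed performance control [3] are standard ways to enforce a PPC. For bounded inputs, a feasibility condition is imposed in [4], whereas [5] widens the error bound during saturation. Mishra and Jagtap [1, Theorem 1] gave explicit feasibility conditions for a system of arbitrary order, using a controller driven by a single filtered error. Their later paper [6] treats a different, backstepping design.

The proof in [1] takes four lemmas, five corollaries and an appendix. It carries a bound on the filtered error through cascades of first-order filters, obtaining bounds of the kind introduced by Slotine [7]. It then estimates the filtered-error dynamics term by term. We know of no other proof of this theorem. For other controllers, the cascade is treated in the time domain by a contradiction argument at each stage [8, Lemma 5.1], adapted from [9], or by a comparison principle at each stage [5, Lemma 2.1]. Further inductions then bound the error derivatives and the filtered-error dynamics.

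The work closest in method is that of Bessa [10], from which we take the idea of multiplying the error by an exponential and integrating. There the filtered error has a constant bound, and the derivatives are recovered recursively. This gives factors $1,2,6,\dots$, which exceed the factors $1,2,4,\dots$ used in [1]. Arguing at the first contact with a constraint is standard and is also done in [1].

The contributions of this note are as follows.

1. We give a short proof of [1, Theorem 1], under the four additional hypotheses listed in Remark 1. Both the error and its prescribed bound are weighted by an exponential. One Leibniz formula then bounds the error derivatives of order less than the system order $n$, and at order $n$ it rules out contact. No transforms, recursively defined constants or filtered-error dynamics are needed.
2. We show that the theorem is false if any one of the four hypotheses is omitted. In particular, it is false as printed.

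Sections II and III describe the problem and the controller. Section IV contains the only lemma, and Section V proves the theorem. Section VI gives the examples, and Section VII concludes.

## II. Preliminaries and Problem Formulation

**Notations:** We write $D=d/dt$ and $x^{(i)}=D^ix$. For $1\le p^*\le\infty$, $\|\cdot\|_{p^*}$ is the $p^*$-norm on $\mathbb R^n$. Piecewise continuous functions have one-sided limits, and derivatives at a jump are taken from the left. All references to [1] are to the arXiv preprint.

The system is

$$
\dot\xi_i=\xi_{i+1}\quad(1\le i<n),\qquad \dot\xi_n=f(\boldsymbol\xi)+g(\boldsymbol\xi)\upsilon+d, \tag{1}
$$

with state $\boldsymbol\xi\in\mathbb R^n$, input $\upsilon$ and output $\xi_1$. The unknown functions $f$ and $g$ are continuous, and the unknown disturbance $d$ is piecewise continuous.

For a reference $\xi_{\mathsf d}$, the tracking error is $\tilde\xi=\xi_1-\xi_{\mathsf d}$. Thus $\tilde\xi^{(i)}=\xi_{i+1}-\xi_{\mathsf d}^{(i)}$ for $i<n$. The aim is to keep all signals bounded while meeting the PIC $|\upsilon|<\bar\upsilon$ and the PPC

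$$
|\tilde\xi(t)|<\psi(t):=\psi_0e^{-\mu t}+\psi_\infty,\qquad \psi_0,\psi_\infty>0,\quad\mu\ge0 .
$$

**Assumption 1.** The map $f$ has Lipschitz constant $k_l$ in the $p^*$-norm, and $f(0)=0$. Hence $|f(x)|\le L\|x\|_\infty$, where $L:=k_ln^{1/p^*}$.

**Assumption 2.** $0<\underline g\le g(x)\le\bar g$ for all $x$.

**Assumption 3.** $|d(t)|\le\bar d$ for all $t\ge0$.

**Assumption 4.** The reference is $C^n$, and $|\xi_{\mathsf d}^{(i)}(t)|\le\bar\xi_{\mathsf d}$ for $0\le i\le n$ and all $t\ge0$.

## III. Controller Design

We use the controller of [1]. Fix a gain $a>\mu$ and put

$$
b=a-\mu,\qquad h=a+b=2a-\mu .
$$

The filtered error and its bound are

$$
r=(D+a)^{n-1}\tilde\xi,\qquad \psi_r=\psi_{r0}e^{-\mu t}+\psi_{r\infty},
$$

where $\psi_{r0}=b^{n-1}\psi_0$ and $\psi_{r\infty}=a^{n-1}\psi_\infty$. For $|r|<\psi_r$, the input is

$$
\upsilon=-\frac{2\bar\upsilon}{\pi}\arctan\left(\frac{\pi}{2\bar\upsilon}\tan\frac{\pi r}{2\psi_r}\right). \tag{2}
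$$

For the analysis, we extend (2) continuously by $\upsilon=-\bar\upsilon\operatorname{sgn}r$ for $|r|\ge\psi_r$. Under the hypotheses of Theorem 1, this extension is never used.

**Assumption 5.** $\big|\big((D+a)^k\tilde\xi\big)(0)\big|<b^k\psi_0+a^k\psi_\infty$ for $0\le k\le n-2$.

This assumption is empty for $n=1$. For $n=2$, it is just the PPC at $t=0$. A condition of the same type appears in [8, Theorem 4.1].

**Remark 1.** Theorem 1 below has four hypotheses that the statement in [1] lacks. The proof in [1] uses each of them, or something stronger:

- $f(0)=0$ is used in its Corollary 2.2.
- The case $i=n$ of Assumption 4 is used in its Corollary 2.3.
- Its Lemma 2 is proved only for $\tilde\xi(0)=\dots=\tilde\xi^{(n-1)}(0)=0$, a special case of Assumption 5.
- $2a-\mu\ge1$ is used in its Corollary 2.2, where the bound on $\tilde\xi^{(n-1)}$ serves for all lower derivatives.

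## IV. Preliminaries for the Stability Analysis

Weight the error and its bound by the same exponential:

$$
E=e^{at}\tilde\xi,\qquad P=e^{at}\psi .
$$

Since $D(e^{at}x)=e^{at}(D+a)x$, we have

$$
E^{(k)}=e^{at}(D+a)^k\tilde\xi,\qquad P^{(k)}=e^{at}\big(b^k\psi_0e^{-\mu t}+a^k\psi_\infty\big). \tag{3}
$$

So $|r|<\psi_r$ means $|E^{(n-1)}|<P^{(n-1)}$, and Assumption 5 means $|E^{(k)}(0)|<P^{(k)}(0)$ for $k\le n-2$.

Leibniz's rule, applied to $\tilde\xi=e^{-at}E$, gives

$$
\tilde\xi^{(i)}=e^{-at}\sum_{k=0}^i\binom ik(-a)^{i-k}E^{(k)},\qquad 0\le i\le n. \tag{4}
$$

By (3) and the binomial theorem, the corresponding sum for $P$, with positive signs, is

$$
B_i:=e^{-at}\sum_{k=0}^i\binom ik a^{i-k}P^{(k)}=h^i\psi_0e^{-\mu t}+(2a)^i\psi_\infty . \tag{5}
$$

**Lemma 1.** *Let Assumption 5 hold, and let $|r|<\psi_r$ on $[0,T)$, where $0<T\le\infty$. Then $|E^{(k)}|<P^{(k)}$ and $|\tilde\xi^{(k)}|<B_k$ on $[0,T)$ for $0\le k\le n-1$.*

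*Proof.* The first bound holds for $k=n-1$ by hypothesis. It passes from $k+1$ to $k$ by integration:

$$
|E^{(k)}(t)|\le|E^{(k)}(0)|+\int_0^t|E^{(k+1)}|<P^{(k)}(0)+\int_0^tP^{(k+1)}=P^{(k)}(t).
$$

The second bound follows by comparing (4) with (5). ∎

## V. Stability Analysis

The constants of [1] are

$$
\bar c_1=h\big((h+a)^{n-1}-h^{n-1}\big),\qquad \bar c_2=2a\big((3a)^{n-1}-(2a)^{n-1}\big),
$$

$$
c_1=\frac{\bar c_1+Lh^{n-1}}{b^{n-1}},\qquad c_2=\frac{\bar c_2+L(2a)^{n-1}}{a^{n-1}},\qquad c_3=L+1 .
$$

**Theorem 1.** *Let Assumptions 1–5 hold, with $a>\mu$ and $2a-\mu\ge1$. Suppose that the feasibility conditions of [1] hold:*

$$
\text{PIC:}\quad \bar\upsilon>\frac{1}{\underline g}\big(\psi_{r\infty}c_2+\bar\xi_{\mathsf d}c_3+\bar d\big), \tag{6}
$$

$$
\text{PPC:}\quad \frac{|r(0)|}{b^{n-1}}<\psi_0<\frac{\underline g\bar\upsilon-\psi_{r\infty}c_2-\bar\xi_{\mathsf d}c_3-\bar d}{(c_1+\mu)\,b^{n-1}} . \tag{7}
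$$

*Then the closed loop (1), (2) has a solution, every solution extends to $[0,\infty)$, and for all $t\ge0$,*

$$
|r|<\psi_r,\qquad|\upsilon|<\bar\upsilon,\qquad|\tilde\xi^{(i)}|<(2a-\mu)^i\psi_0e^{-\mu t}+(2a)^i\psi_\infty\quad(0\le i<n). \tag{8}
$$

*In particular, the PPC and the PIC hold. All closed-loop signals are bounded.*

*Proof.* With the extended input, the right side of (1) is continuous apart from the jumps of $d$, and it grows at most linearly in $\boldsymbol\xi$. By Peano's theorem and Gronwall's inequality, solutions exist and each extends to $[0,\infty)$. Fix one.

By (7), $|r(0)|<\psi_r(0)$. Suppose that $|r|$ reaches $\psi_r$, let $T>0$ be the first such time, and put $\sigma=\operatorname{sgn}r(T)$. By continuity, the bounds of Lemma 1 hold non-strictly at $T$. We estimate $\sigma\tilde\xi^{(n)}(T)$ from both sides.

The function $P^{(n-1)}-\sigma E^{(n-1)}$ is positive before $T$ and zero at $T$. Its left derivative there is nonpositive, so $\sigma E^{(n)}(T)\ge P^{(n)}(T)$. Take $i=n$ in (4). Use this inequality for the term $k=n$, and Lemma 1 for the other terms. By (5) and (3),

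$$
\sigma\tilde\xi^{(n)}(T)\ge2e^{-aT}P^{(n)}(T)-B_n(T)=-(h^n-2b^n)\psi_0e^{-\mu T}-(2^n-2)a^n\psi_\infty .
$$

Since $h\ge2b$, this is at least $-M$, where

$$
M:=(h^n-2b^n)\psi_0+(2^n-2)a^n\psi_\infty .
$$

On the other hand, $\upsilon(T)=-\sigma\bar\upsilon$. Also $\|\boldsymbol\xi(T)\|_\infty\le\beta+\bar\xi_{\mathsf d}$, where $\beta:=\max_{0\le i<n}B_i(0)$. Hence (1) gives

$$
\sigma\tilde\xi^{(n)}(T)=\sigma\big(f+d-\xi_{\mathsf d}^{(n)}\big)-g\bar\upsilon\le L\beta+c_3\bar\xi_{\mathsf d}+\bar d-\underline g\bar\upsilon .
$$

The two estimates together yield

$$
\underline g\bar\upsilon\le M+L\beta+c_3\bar\xi_{\mathsf d}+\bar d . \tag{9}
$$

We check that (7) excludes this. Since $2a\ge h\ge1$, we have $\beta=B_{n-1}(0)$. The right inequality in (7) therefore reads

$$
\underline g\bar\upsilon>(\bar c_1+\mu b^{n-1})\psi_0+\bar c_2\psi_\infty+L\beta+c_3\bar\xi_{\mathsf d}+\bar d . \tag{10}
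$$

The positive numbers $b$, $h$, $h+a$ are equally spaced, so convexity of $x^{n-1}$ gives

$$
h^n-2b^n=h\big(h^{n-1}-b^{n-1}\big)+\mu b^{n-1}\le\bar c_1+\mu b^{n-1}. \tag{11}
$$

The case $\mu=0$ of (11) is $(2^n-2)a^n\le\bar c_2$. Thus $M\le(\bar c_1+\mu b^{n-1})\psi_0+\bar c_2\psi_\infty$, and (9) contradicts (10).

Hence $|r|<\psi_r$ for all $t\ge0$, and (8) follows from (2) and Lemma 1. By (8) and Assumption 4, $\boldsymbol\xi$ is bounded. By (1) and Assumptions 1–4, so are $f(\boldsymbol\xi)$, $\dot{\boldsymbol\xi}$ and $\dot r$. ∎

**Corollary 1.** *Let Assumptions 1–5 hold, with any $a>\mu$. The conclusions of Theorem 1 hold whenever $|r(0)|<\psi_r(0)$ and*

$$
\underline g\bar\upsilon>M+L\beta+c_3\bar\xi_{\mathsf d}+\bar d . \tag{12}
$$

*Proof.* The derivation of (9) used only Assumptions 1–5, $a>\mu$ and $|r(0)|<\psi_r(0)$. ∎

**Remark 2.** Let $2a-\mu\ge1$. Conditions (10) and (12) coincide for $n\le2$. For $n\ge3$, inequality (11) is strict, so (12) admits smaller input bounds. When $\mu=0$, for instance, it replaces the term $(2\cdot3^{n-1}-2^n)a^n\psi$ by $(2^n-2)a^n\psi$.

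## VI. Examples and Discussion

Consider first the system simulated in [1]. It has $n=2$ and

$$
f=-0.5(\sin\xi_1+\xi_2),\quad g=3+\cos\xi_2,\quad d=0.5\sin2t,\quad\xi_{\mathsf d}=0.5\sin t,
$$

with $a=2$, $\psi=e^{-t}+0.01$ and $\bar\upsilon=6$. Take $p^*=1$, $\underline g=2$ and $k_l=\bar d=\bar\xi_{\mathsf d}=0.5$. Then (10) reads $12>11.62$. The two simulated initial states give $(\tilde\xi(0),r(0))=(0.4,0.59)$ and $(0.6,0.99)$. Theorem 1 covers both, although neither has the zero initial error required by the proof in [1].

We now show that no hypothesis in Remark 1 can be dropped. Each example below satisfies the printed hypotheses of [1] and three of the four additional ones, yet violates the PPC.

Unless stated otherwise, take

$$
n=2,\quad g\equiv\underline g=1,\quad\mu=0,\quad k_l=p^*=1,\quad\psi_0=\psi_\infty=\varepsilon,
$$

and let $f$, $d$, $\bar d$, $\xi_{\mathsf d}$ and $\boldsymbol\xi(0)$ be zero. In every example $r(0)=0$. For $n=2$, conditions (6) and (7) then reduce to

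$$
\bar\upsilon>4a(a+2)\varepsilon+3\bar\xi_{\mathsf d}+\bar d . \tag{13}
$$

In the first three examples, let $a=\bar\xi_{\mathsf d}=1$, $\varepsilon=1/200$ and $\bar\upsilon=4$. Then (13) holds and $\psi\equiv1/100$.

*1) The drift at the origin.* Let $f\equiv5$. Then $\ddot\xi_1\ge1$, so the error is unbounded.

*2) The highest derivative of the reference.* Let $\xi_{\mathsf d}=(1-\cos40t)/80$, so that $|\xi_{\mathsf d}|$ and $|\dot\xi_{\mathsf d}|$ are less than $1$. At $t=\pi/40$ we have $\xi_{\mathsf d}=1/40$ and $|\xi_1|\le2t^2<1/80$. Hence $|\tilde\xi|>1/80>\psi$.

*3) The initial error.* Let $\boldsymbol\xi(0)=(1,-1)$. Then $r(0)=0$, but $\tilde\xi(0)=1>\psi$.

Requiring only the PPC at $t=0$ would not repair the theorem. Take $n=3$, any $\bar\upsilon$ satisfying (6) and (7), and $\boldsymbol\xi(0)=(0,K,-2K)$. Then $\tilde\xi(0)=r(0)=0$. However, $\tilde\xi(1/2)\ge K/4-\bar\upsilon/48$, which exceeds $\psi$ for large $K$.

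*4) The filter gain.* Let $a=1/20$, $\varepsilon=1$, $\bar\xi_{\mathsf d}=1/10$, $d\equiv\bar d=1/2$, $f=\xi_1$ and $\bar\upsilon=\pi/2$. Condition (13) reads $\pi/2>1.21$.

Here $\psi_r\equiv1/10$, and (2) becomes $\upsilon=-5\pi r$ with $r=\xi_2+\xi_1/20$. The extended input satisfies $\upsilon\ge-5\pi r$ for all $r\ge0$. So, while $\xi_1,\xi_2\ge0$,

$$
\dot\xi_2\ge\left(1-\tfrac\pi4\right)\xi_1+\tfrac12-5\pi\xi_2\ge\tfrac12-5\pi\xi_2 .
$$

Since $\dot\xi_2(0)=1/2$, the solution enters this quadrant. The inequality keeps it there, with $\xi_2\ge(1-e^{-5\pi t})/(10\pi)$. Hence $\xi_1\to\infty$. For such small gains, Corollary 1 supplies a valid condition.

## VII. Conclusion

The feasibility theorem of [1] holds with its original controller and constants once the four hypotheses of Remark 1 are included, and it fails if any one of them is dropped. After exponential weighting, the filtered error is a derivative of the tracking error, and its bound is the same derivative of the performance bound. Integration and Leibniz's rule then give the theorem, together with the feasibility condition (12).
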